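# HOW MANY QUADRATIC STATISTICS CAN BE CALIBRATED BY GAUSSIAN ERRORS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests that reject for large values of the maximum of $M$ standardized quadratic forms in $n$ independent errors, with the critical value computed as if the errors were Gaussian. The forms have vanishing diagonals and influences of order $1/n$, but arbitrary ranks and signs. The errors have bounded moments of every order. We show that the worst-case Kolmogorov error of this calibration is $\min\{1,Mn^{-1/4}\}$, up to a factor $n^{\varepsilon}$. In the upper tail more forms are allowed, and the admissible exponent is a step function of the critical value. For $M=[n^a]$ and $x>0$, the calibration is uniformly valid at all critical values $\lambda\ge x$ if and only if $a<\lceil 2x^2\rceil/4$. The lower bounds use an explicit family of $\chi^2$-type statistics and Rademacher errors.

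**AMS Subject Classification.** 62G10; Secondary 60F05, 62E17.

*Keywords and phrases:* data-driven test, critical value, quadratic form, invariance principle, anti-concentration.

## 1. Introduction

Consider a regression model $Y_i=f(X_i)+\xi_i$, $i=1,\dots,n$, with independent standardized errors. A data-driven test of fit usually computes one $\chi^2$-type statistic for each resolution level, bandwidth or candidate model, and takes the largest. Under the null hypothesis, the leading part of such a test statistic is

$$T(\xi)=\max_{m\le M}Q_m(\xi),\tag{1.1}$$

where the $Q_m$ are standardized quadratic forms with vanishing diagonals. The law of the errors is unknown, so the critical value is taken from $T(g)$, with $g$ a standard normal vector. We call this recipe *Gaussian calibration*.

Spokoiny (1999) used this recipe for an adaptive Haar test of linearity, and supported it by a general result on families of quadratic forms. For errors with four moments and forms with influences of order $1/n$, his Corollary 5.2 states the error bound $CM^3n^{-1/2}\delta^{-3}+M\delta$ for every $\delta>0$. This can be made small when $M=o(n^{1/12})$. (The term $M\delta$ rests on a density bound that fails for forms close to $\chi_1^2$. We do not use it.) An important feature of his setting is that the forms need not be asymptotically normal, as the statistics from coarse resolution levels are not. His Remark 5.3 accordingly restricts the size of $M$. We ask what restriction is really needed.

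The case $M=1$ has a long history, see Götze and Tikhomirov (1999, 2002), Mossel, O'Donnell and Oleszkiewicz (2010) and, for heavy-tailed vector observations, Huang and Orbanz (2024). For maxima of *linear* statistics, $M$ may be exponentially large, see Chernozhukov, Chetverikov and Kato (2017). Chernozhukov et al. (2026) and Lopes and Masini (2026) obtained nearly root-$n$ rates in that problem without restrictions on the correlations. Koike (2019a, 2019b) proved bounds for quadratic forms that depend on $M$ only logarithmically, but they require every form to be nearly normal. Cai and Hu (2026) approximate high-dimensional canonical $U$-statistics by Gaussian chaos. Their Proposition 2.6 shows that, for arbitrary ranks and signs, the anti-concentration bound for the maximum must deteriorate linearly in $M$. They obtain better bounds for positive spectra with additional structure.

In this paper we find the critical exponent of $M$ with no assumption on the spectra, for errors with bounded moments of all orders. Uniformly over all critical values, the worst-case error is $\min\{1,Mn^{-1/4}\}$ up to a factor $n^\varepsilon$. The factor $M$ here reflects the phenomenon observed by Cai and Hu. A test, however, uses only the upper tail of (1.1), and there the answer is different. Put

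$$k(x)=\max\{1,\lceil 2x_+^2\rceil\}.\tag{1.2}$$

At critical values $\lambda\ge x$, Gaussian calibration is valid for $M\le n^{k(x)/4-\varepsilon}$, and it can fail for $M$ of order $n^{k(x)/4}$. Thus the critical size is $n^{1/2}$ at $x=1$, $n^2$ at $x=2$ and $n^{9/2}$ at $x=3$. For each $x\ge1/\sqrt2$ the failure occurs at critical values tending to $x$ itself. To our knowledge, both the sharp joint dependence on $M$ and $n$ and this step function are new.

The steps have a simple explanation. A standardized Gaussian form of rank $k$ can be stationary only at a level not exceeding $\sqrt{k/2}$. Near such a level, the maximum of $M$ forms can be confined to an interval of length $M^{-2/k}$. A change in the kurtosis of the errors moves the maximum by about $n^{-1/2}$. The two scales meet at $M=n^{k/4}$. Most of the work consists in showing that no other mechanism causes an earlier failure.

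Section 2 gives the conditions and constructs a least favourable family. Section 3 states the results and Section 4 proves them. The Appendix contains the Gaussian inequalities behind the upper bounds.

## 2. Gaussian calibration

### 2.1. Preliminaries

Let $Q_m(z)=z^\top A_mz$, $m=1,\dots,M$, where $A_m=(a_{m,ij})$ are symmetric $n\times n$ matrices. We use two conditions.

**(A)** For all $m$ and $i$,

$$a_{m,ii}=0,\qquad 2\operatorname{tr}A_m^2=1,\qquad \sum_ja_{m,ij}^2\le C_A/n.$$

**(E)** The errors $\xi_i$ are independent, $\mathbf E\xi_i=0$, $\mathbf E\xi_i^2=1$, and $\mathbf E|\xi_i|^p\le C_p$ for every integer $p\ge3$.

Condition (A) is the condition of Spokoiny (1999, Proposition 5.4) for forms of unit variance. We always take $C_p\ge\mathbf E|g_1|^p$, so that $g$ satisfies (E).

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $\ell_p$-norm of a vector and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. Products and powers of vectors are coordinatewise.

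### 2.2. Critical value

For a nominal level $\alpha_0$, the critical value $\lambda$ is defined by $\mathbf P(T(g)>\lambda)=\alpha_0$. Set

$$\Delta(x)=\sup_{t\ge x}\big|\mathbf P(T(\xi)>t)-\mathbf P(T(g)>t)\big|.$$

If $\lambda\ge x$, the true level $\mathbf P(T(\xi)>\lambda)$ differs from $\alpha_0$ by at most $\Delta(x)$. The condition $\lambda\ge x$ can be checked in practice, since $\lambda$ does not depend on the unknown error law.

### 2.3. A least favourable family

Fix $x\ge1/\sqrt2$ and let $k=k(x)$. Choose $\mu_1,\dots,\mu_k>0$ with

$$\sum_j\mu_j^2=\frac12,\qquad \sum_j\mu_j=x.$$

For $k=1$ we have $x=1/\sqrt2$, so this is possible. For $k\ge2$ it is possible because, under the first constraint, the second sum takes every value in $(1/\sqrt2,\sqrt{k/2}\,]$.

Let $o$ be the last basis vector of $\mathbb R^{k+1}$, and let $S_+=\{e:|e|=1,\ \langle e,o\rangle\ge0\}$. For $e\in S_+$, let $O_e$ be the reflection in the hyperplane orthogonal to $e+o$, and put

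$$B_e=O_e\operatorname{diag}(\mu_1,\dots,\mu_k,0)\,O_e.$$

This matrix is continuous in $e$ and has kernel $\mathbb Re$. Moreover,

$$\min_j\mu_j\cdot\operatorname{dist}(w,\mathbb Re)^2\le w^\top B_ew\le\operatorname{dist}(w,\mathbb Re)^2.\tag{2.1}$$

Take disjoint sets $\mathcal I_1,\dots,\mathcal I_{k+1}$ of $N=[n/(k+1)]$ indices each, and define

$$W_j(z)=N^{-1/2}\sum_{i\in\mathcal I_j}z_i,\qquad Z_j(z)=N^{-1/2}\sum_{i\in\mathcal I_j}(z_i^2-1).$$

Then $W^\top B_eW$ is a weighted lack-of-fit statistic for the model $\mathbb Re$ in a one-way layout with $k+1$ groups. Changing its sign, deleting its diagonal and standardizing gives

$$Q_e=G_e^{-1}\Big(x+N^{-1/2}\sum_j(B_e)_{jj}Z_j-W^\top B_eW\Big),\tag{2.2}$$

where $G_e^2=1-2N^{-1}\sum_j(B_e)_{jj}^2\in[1-1/N,1]$. Each row of the matrix of $Q_e$ has squared norm at most $1/(2N-2)$. So (A) holds with $C_A=k+1$ once $n\ge4(k+1)$.

Finally, choose $e_1,\dots,e_M\in S_+$ successively, each as far as possible from the previous ones. Let $r_M$ be their covering radius. The points are $r_M$-separated, so comparison of volumes gives

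$$cM^{-1/k}\le r_M\le CM^{-1/k}.\tag{2.3}$$

We denote the family $Q_{e_1},\dots,Q_{e_M}$ by $\mathcal Q(x,M)$.

## 3. Main results

### 3.1. Failure of the calibration

**Theorem 3.1.** *Let $x\ge1/\sqrt2$ and $k=k(x)$. Consider the family $\mathcal Q(x,M)$ and put $t_n=x(1-1/N)^{-1/2}$.*

*(i) For Rademacher errors, $\mathbf P(T(\xi)>t_n)=0$. On the other hand, for all $M\ge1$ and $n\ge n_0(x)$,*

$$\mathbf P(T(g)>t_n)\ge c(x)\min\{1,Mn^{-k/4}\},\qquad c(x)>0.$$

*(ii) Let $Mn^{-k/4}\to\infty$ and $0<\alpha_0<1/2$. Let the errors be i.i.d. with a fixed symmetric law of unit variance and finite fourth moment. Then $\lambda\to x$, and $\lambda>x$ for large $n$. The true level converges to a limit which depends on the error law only through $\mathbf E\xi_1^4$. This limit increases strictly from $0$ to $1/2$ as $\mathbf E\xi_1^4$ runs over $[1,\infty)$, and equals $\alpha_0$ only when $\mathbf E\xi_1^4=3$.*

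*(iii) Let $Mn^{-k/4}\to\infty$. Then $\mathbf P(\max_m|Q_m|\le t_n)$ tends to some $p>0$ for Rademacher errors and to $p/2$ for Gaussian errors.*

Part (iii) shows that the failure persists for two-sided maxima, the type of statistic used by Spokoiny (1999).

### 3.2. Validity of the calibration

The first upper bound covers all thresholds, which may differ between the forms.

**Theorem 3.2.** *Assume (A) and (E). For every $\varepsilon>0$,*

$$\sup_{t\in\mathbb R^M}\big|\mathbf P(Q_m(\xi)\le t_m\ \forall m)-\mathbf P(Q_m(g)\le t_m\ \forall m)\big|\le CMn^{-1/4+\varepsilon},$$

*where $C$ depends only on $\varepsilon$, $C_A$ and $(C_p)$.*

By Theorem 3.1(i) with $x=1/\sqrt2$, this is optimal up to the factor $n^\varepsilon$ for every $M\le n^{1/4}$. In the upper tail the dependence on $M$ is weaker.

**Theorem 3.3.** *Assume (A) and (E), and let $x>1/\sqrt2$. For every $\varepsilon>0$,*

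$$\Delta(x)\le CM^{1/k(x)}n^{-1/4+\varepsilon},$$

*where $C$ depends only on $x$, $\varepsilon$, $C_A$ and $(C_p)$.*

Since $\Delta$ is nonincreasing, the three theorems give the critical exponent for every $x$.

**Corollary 3.1.** *Fix $x\in\mathbb R$, $a\ge0$, $C_A\ge k(x)+1$ and $(C_p)$, and let $M=[n^a]$. The supremum of $\Delta(x)$ over all forms and errors satisfying (A) and (E) tends to zero if and only if*

$$a<k(x)/4.$$

In particular, if $\lambda\to\infty$, then any polynomial number of forms can be calibrated.

Theorem 3.3 follows from the next two statements. They correspond to the scales $n^{-1/2}$ and $M^{-2/k}$ discussed in the Introduction. In both, $K$ and $\varepsilon$ are fixed positive numbers, and the constants may also depend on $K$.

**Proposition 3.1.** *Assume (A), (E) and $M\le n^K$. For all $t\in\mathbb R$ and $\delta\in(0,1]$,*

$$\mathbf P(T(\xi)\le t)\le\mathbf P(T(g)\le t+\delta)+Cn^{-1/2+\varepsilon}\delta^{-1}.$$

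*The same holds with $\xi$ and $g$ interchanged.*

**Proposition 3.2.** *Assume (A) and $M\le n^K$, and let $x>1/\sqrt2$. For all $t\ge x$ and $\delta\in[1/n,1]$,*

$$\mathbf P(t<T(g)\le t+\delta)\le Cn^{\varepsilon}M^{2/k(x)}\delta.$$

**Remark 3.1.** The lower bound uses bounded errors, so it limits every possible improvement of Corollary 5.2 in Spokoiny (1999). Our upper bounds assume more moments than that corollary. For $k(x)\ge2$ we determine the critical exponent of $M$, but we do not claim that the rate in Theorem 3.3 is optimal below it. The Haar test itself uses only $O(\log n)$ forms and is not affected by Theorem 3.1.

## 4. Proofs

Throughout, $n$ is large and $\ell=\log^2n$. For random variables $X$ and $Y\ge0$, we write $X\prec Y$ if

$$\mathbf P(|X|>n^\eta Y)\le Cn^{-D}\qquad\text{for all }\eta,D>0,$$

with $C$ depending only on $\eta$, $D$ and the fixed parameters. This notation, customary in random matrix theory, is also used for deterministic quantities. It absorbs powers of $\log n$. It is preserved by products and by sums of polynomially many terms. If $X\prec Y$ and $\mathbf EX^2\le n^C$, then $\mathbf E|X|\prec\mathbf EY+n^{-D}$ for every $D$. The second moment condition will be evident whenever we use this rule.

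We need two standard facts. Under (E), the moment inequalities of Whittle (1960) give, for deterministic $a$ and $B$,

$$\langle a,\xi\rangle\prec|a|,\qquad \xi^\top B\xi-\operatorname{tr}B\prec\|B\|_{HS}.\tag{4.1}$$

If $R$ is a polynomial of bounded degree in $g$, then $R\prec(\mathbf ER^2)^{1/2}$. If its degree is at most two, then also $\mathbf P(|R|>u(\mathbf ER^2)^{1/2})\le Ce^{-cu}$, see Janson (1997, Chapter 6).

### 4.1. Proof of Theorem 3.1

Let $U=\pm W/|W|$, with the sign chosen so that $U\in S_+$.

(i) For Rademacher errors $Z=0$, so (2.2) gives $T\le t_n$.

For Gaussian errors, $Z_j=N^{-1/2}(W_j^2+\chi_j-N)$, where the $\chi_j$ are $\chi^2_{N-1}$ variables, independent of each other and of $W$. Put $r=\min\{r_M,N^{-1/4}\}/2$. The three events

$$\{\chi_j\ge N+\sqrt N\ \ \forall j\},\qquad\{|W|\le1\},\qquad\Big\{\min_m|U-e_m|<r\Big\}$$

are independent. The first two have probabilities bounded away from zero. The caps in the third are disjoint, so by (2.3) its probability is at least $cMr^k\ge c'\min\{1,Mn^{-k/4}\}$. On the intersection, (2.1) and (2.2) yield

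$$T\ge x+N^{-1/2}(x-1/4)>t_n.$$

(ii) Put $v=(\mathbf E\xi_1^4-1)^{1/2}$. By symmetry and the central limit theorem, $(W,Z)$ converges in law to $(W^\circ,vZ^\circ)$, where $W^\circ$ and $Z^\circ$ are independent standard normal vectors. By (2.2),

$$\sqrt N(T-x)=\max_m\Big\{\sum_j(B_{e_m})_{jj}Z_j-\sqrt N\,W^\top B_{e_m}W\Big\}+o_P(1).$$

At the point $e_m$ nearest to $U$, the subtracted term is at most $\sqrt N r_M^2|W|^2=o_P(1)$. Hence that term is $O_P(1)$ at a maximizer. By (2.1), a maximizer satisfies $\operatorname{dist}(W,\mathbb Re_m)=O_P(N^{-1/4})$. The last coordinate of $W^\circ$ is almost surely nonzero, so a maximizer also satisfies $e_m-U=o_P(1)$. By continuity of $B_e$,

$$\sqrt N(T-x)\Rightarrow vY,\qquad Y=\sum_j(B_{U^\circ})_{jj}Z_j^\circ,$$

where $U^\circ\in S_+$ is the direction of $W^\circ$.

Given $W^\circ$, the variable $Y$ is centered normal with variance at least $x^2/(k+1)$. So $Y$ is symmetric and has a continuous, strictly increasing distribution function. Let $y_0>0$ be its upper $\alpha_0$-quantile. The Gaussian case $v=\sqrt2$ gives $\lambda=x+N^{-1/2}(\sqrt2y_0+o(1))$. The true level therefore tends to $\mathbf P(vY>\sqrt2y_0)$, which has the stated properties.

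(iii) Jointly with the preceding limit, $\min_mQ_m\Rightarrow x-\Lambda(W^\circ)$, where $\Lambda(w)=\max_{e\in S_+}w^\top B_ew$. This function is homogeneous and positive away from zero. Hence $\Lambda(W^\circ)$ has no atoms and $p=\mathbf P(\Lambda(W^\circ)\le2x)>0$. The event $\{T\le t_n\}$ is certain for Rademacher errors. For Gaussian errors it becomes $\{Y\le0\}$ in the limit, which has conditional probability $1/2$ given $W^\circ$. ∎

### 4.2. An interpolation bound

For functions $V_1,\dots,V_M$ on $\mathbb R^n$ and a number $\theta>0$, put $V_0=0$ and

$$\pi_m=\frac{e^{V_m}}{\sum_{l=0}^Me^{V_l}},\qquad V^*=\max_{m\ge1}V_m,\qquad\Gamma=\pi_0\sum_{m\ge1}\pi_m\big(\|\nabla V_m\|_4^2+\theta\big).\tag{4.2}$$

We have $\pi_0\le e^{-V^*}$ and $1-\pi_0\le Me^{V^*}$. So, for $M\le n^K$,

$$\begin{gathered}\mathbf 1(V^*\le-\ell)-n^{-1}\le\pi_0\le\mathbf 1(V^*\le\ell)+n^{-1},\\ \pi_0(1-\pi_0)\le\mathbf 1(-\ell<V^*\le\ell)+n^{-1}.\end{gathered}\tag{4.3}$$

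We replace the errors in random order, an idea of Deng and Zhang (2020) which Koike (2019b) applied to homogeneous sums. Let $I$ contain each index independently with probability $s$, and take $I$, $\xi$ and $g$ independent. Define $X^s_i=g_i$ for $i\in I$ and $X_i^s=\xi_i$ otherwise. The vector $X^s$ satisfies (E) with the same constants.

**Lemma 4.1.** *Assume (A), (E) and $M\le n^K$, and fix $\varepsilon>0$. Let $V_m=(Q_m-t_m)/w_m$, where $t_m\in\mathbb R$ and $n^{-1/2+\varepsilon}\le w_m\le1$. Put $\theta=n^{-1/2}/\min_mw_m$. Then*

$$\mathbf E\pi_0(\xi)-\mathbf E\pi_0(g)\prec\min\Big\{\theta,\ \sup_s\mathbf E\Gamma(X^s)+n^{-1}\Big\}.$$

*Proof.* Let $\psi(s)=\mathbf E\pi_0(X^s)$. Let $h_i(u)$ be the value of $\pi_0$ at $X^s$ with the $i$th coordinate replaced by $u$. Then

$$\psi'(s)=\sum_i\mathbf E\{h_i(g_i)-h_i(\xi_i)\},\qquad|\psi'(s)|\le n.$$

Fix an integer $q>4+4/\varepsilon$. With $H_j$ the monic Hermite polynomials, put

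$$\omega_i(u)=\sum_{j=3}^{q-1}\frac{\mathbf EH_j(\xi_i)}{j!}H_{j-2}(u).$$

Then $\mathbf E\omega_i(g_i)=0$. Since $H_j''=j(j-1)H_{j-2}$, the functional

$$h\mapsto\mathbf Eh(\xi_i)-\mathbf Eh(g_i)-\mathbf E\omega_i(g_i)h''(g_i)$$

vanishes on $H_0,\dots,H_{q-1}$. By Taylor's formula its absolute value is at most $C\sup|h^{(q)}|$.

Each $V_m$ is affine in the $i$th coordinate. Therefore $\sup|h_i^{(q)}|\le C\max_m|\partial_iV_m(X^s)|^q\prec\theta^q$ by (4.1), and $\theta^q\le n^{-4}$. The function $h_i$ is independent of $g_i$, $\xi_i$ and the event $\{i\in I\}$. It follows that

$$-\psi'(s)=\frac1s\,\mathbf E\sum_{i\in I}\omega_i(g_i)\,\partial_i^2\pi_0(X^s)+O(n^{-2}).\tag{4.4}$$

Condition on $I$ and $\xi$. Then $V_m(X^s)$ is a multilinear polynomial in $g$ of degree at most two. Its derivative in $g_i$ vanishes for $i\notin I$. For $i\in I$, its conditional second moment is at most

$$4w_m^{-2}\Big\{\Big(\sum_{j\notin I}a_{m,ij}\xi_j\Big)^2+\frac{C_A}n\Big\}\prec\theta^2.$$

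For any $\eta\in(0,\varepsilon)$, Proposition 5.1 of the Appendix thus applies with $n^\eta\theta$ in place of $\theta$, outside an event of probability $O(n^{-D})$ for every $D$. Restricting the gradients to $I$ only decreases $\Gamma$. As $\eta$ is arbitrary, the expectation in (4.4) is $\prec\min\{\theta,\mathbf E\Gamma(X^s)+n^{-2}\}$.

Now integrate (4.4) over $[n^{-3},1]$, which costs a factor $3\log n$. On $[0,n^{-3}]$ use $|\psi'|\le n$. ∎

### 4.3. Proof of Proposition 3.1

We may assume $\delta\ge n^{-1/2+\varepsilon}$. Apply Lemma 4.1, with $\varepsilon/2$ in place of $\varepsilon$, to $t_m=t+\delta/2$ and $w_m=\delta/(2\ell)$. Then $\{V^*\le-\ell\}=\{T\le t\}$ and $\{V^*\le\ell\}=\{T\le t+\delta\}$. Since $\theta\prec n^{-1/2}/\delta$, both assertions follow from (4.3). ∎

### 4.4. Proof of Proposition 3.2

Here $k=k(x)\ge2$ and $x>\sqrt{(k-1)/2}$. Let $Q$ be one of the forms, with matrix $A$ and eigenvalues ordered so that $|\gamma_1|\ge|\gamma_2|\ge\dots$. At the argument $g$ we have

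$$Q=\sum_j\gamma_j(\zeta_j^2-1),\qquad|\nabla Q|^2=4\sum_j\gamma_j^2\zeta_j^2,\qquad\sum_j\gamma_j^2=\frac12,\tag{4.5}$$

with independent standard normal $\zeta_j$. The step function (1.2) enters through the following lemma.

**Lemma 4.2.** *For $n^{-K-1}\le r\le2$, we have $\mathbf P(Q\ge x,\ |\nabla Q|\le r)\prec r^k$.*

*Proof.* We may assume $r\le1/\ell$. Put $\sigma^2=\sum_{j\ge k}\gamma_j^2$.

Suppose first that $\sigma\le1/\ell$. On the event in question, the Cauchy–Schwarz inequality gives

$$x\le\sqrt{(k-1)/2}+r\Big(\sum_{j<k}\zeta_j^2\Big)^{1/2}+\sum_{j\ge k}\gamma_j(\zeta_j^2-1).$$

One of the last two terms must then exceed a positive constant. This has probability at most $Ce^{-c\ell}\prec r^k$.

Suppose now that $\sigma>1/\ell$. Deleting any $k-1$ eigenvalues leaves a sum of squares of at least $\sigma^2$. So the $k$th elementary symmetric function of the $\gamma_j^2$ is at least $\sigma^{2k}/k!$. The exponential Chebyshev inequality yields

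$$\mathbf P\Big(\sum_j\gamma_j^2\zeta_j^2\le r^2\Big)\le e^{1/2}\prod_j\big(1+\gamma_j^2/r^2\big)^{-1/2}\le C(r/\sigma)^k\prec r^k.\qquad∎$$

Put $r_0=M^{-1/k}$. We treat gradients smaller and larger than $r_0$ separately. The operator $\partial^*$ used below is defined in Section 5.1. Since $\operatorname{tr}A=0$, we have $\partial^*\nabla Q=2Q$.

*Small gradients.* Let $\phi:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,1]$ and to zero on $[4,\infty)$. For $n^{-K-1}\le r\le1$, put $v=\phi(|\nabla Q|^2/r^2)\nabla Q$. Then

$$|\partial^*v|=\big|2Q\phi-4r^{-2}\phi'\,\nabla Q^\top A\nabla Q\big|\le C(1+|Q|)\,\mathbf 1(|\nabla Q|\le2r).$$

Integrate by parts against $\min\{(Q-t)_+,\delta\}$ and use Lemma 4.2. This gives

$$\mathbf E|\nabla Q|^2\mathbf 1(t<Q\le t+\delta,\ |\nabla Q|\le r)\le C\delta\,\mathbf E(1+|Q|)\mathbf 1(Q\ge x,\ |\nabla Q|\le2r)\prec\delta r^k.$$

Hence $\mathbf P(t<Q\le t+\delta,\ r/2<|\nabla Q|\le r)\prec\delta r^{k-2}$.

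Sum this over the $O(\log n)$ values $r=2^{-j}r_0\ge n^{-K-1}$. By Lemma 4.2, the remaining gradients contribute $\prec n^{-2K-2}\le\delta/M$. Summing also over the forms, we get

$$\sum_m\mathbf P(t<Q_m\le t+\delta,\ |\nabla Q_m|\le r_0)\prec M\delta r_0^{k-2}=\delta M^{2/k}.\tag{4.6}$$

*Large gradients.* The argument here plays the role of Nazarov's (2003) inequality for linear statistics. Apply Lemma 5.1 with $J(y)=y$ and $V_m=(Q_m-u)/w$. We obtain

$$w^{-1}\,\mathbf E\pi_0\sum_{m\ge1}\pi_m|\nabla Q_m|^2\le2\,\mathbf E\max_m|Q_m|\prec1.$$

The weights $\bar\pi_m=\pi_m/(1-\pi_0)$ do not depend on $u$, and $\partial\pi_0/\partial u=\pi_0(1-\pi_0)/w$. Integration over $u\in[t,t+\delta]$ therefore gives

$$\mathbf E\big(\pi_0|_{u=t+\delta}-\pi_0|_{u=t}\big)\sum_{m\ge1}\bar\pi_m|\nabla Q_m|^2\prec\delta,$$

uniformly in $w>0$.

Let $w\to0$. The first factor tends to one on $\{t<T<t+\delta\}$, and $\bar\pi$ concentrates on the maximizing indices. Also $T(g)$ has no atoms. By Fatou's lemma, the probability that $t<T\le t+\delta$ and all maximizing forms have $|\nabla Q_m|>r_0$ is $\prec\delta r_0^{-2}=\delta M^{2/k}$. Together with (4.6), this proves the proposition. ∎

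### 4.5. Proof of Theorem 3.3

Let $k=k(x)$. We may assume $M\le n^{k/4}$. Fix $x'\in(\sqrt{(k-1)/2},x)$, so that $k(x')=k$. Take $\delta=n^{-1/4}M^{-1/k}$. For $t\ge x$ and large $n$ we have $t-\delta\ge x'$. Proposition 3.1, and Proposition 3.2 at $x'$, give

$$\Delta(x)\le Cn^\varepsilon\big(n^{-1/2}\delta^{-1}+M^{2/k}\delta\big)=2CM^{1/k}n^{-1/4+\varepsilon}.\qquad∎$$

### 4.6. Proof of Theorem 3.2

To reach the sharp rate, we give each form its own smoothing width. We may assume $M\le n^{1/4}$ and $\varepsilon<1/4$. Put $\rho=n^{-1/4+\varepsilon}$.

Consider one form $Q$ with matrix $A$, and its threshold $t$. Let $\gamma$ be an eigenvalue of largest absolute value, with unit eigenvector $e$. Put $B=A-\gamma ee^\top$, $\sigma=\|B\|_{HS}$ and $R(z)=z^\top Bz-\operatorname{tr}B$. Since $\operatorname{tr}B=-\gamma$,

$$Q(z)-t=\gamma\langle e,z\rangle^2+R(z)-(t+\gamma).\tag{4.7}$$

Define

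$$h=\min\{1/2,\ |t+\gamma|+\sigma+\rho^2\},\qquad w=\rho\sqrt h.$$

Then $\rho^2\le w\le h$.

**Lemma 4.3.** *Uniformly in $t$ and in all vectors $X$ satisfying (E),*

$$\mathbf 1(|Q(X)-t|\le2\ell w)\,\|\nabla Q(X)\|_4^2\prec n^{-1/2}h,\tag{4.8}$$

$$\mathbf P(|Q(g)-t|\le2\ell w)\prec\rho.\tag{4.9}$$

*Proof.* If $h=1/2$, then (4.8) follows from $\partial_iQ(X)\prec n^{-1/2}$.

Otherwise $\sigma<1/2$, so $|\gamma|>1/2$. By (4.1) and (4.7), $\langle e,X\rangle^2\prec h$ on the event in (4.8). Next,

$$\|\gamma e\|_4^2\le\|\gamma e\|_\infty=\|Ae\|_\infty\le(C_A/n)^{1/2}.$$

The rows of $B=A(\mathrm{Id}-ee^\top)$ have norms $\beta_i\le(C_A/n)^{1/2}$. Thus $\|BX\|_4^2\prec\|\beta\|_4^2\le(C_A/n)^{1/2}\sigma$. Since $\nabla Q(X)=2\gamma\langle e,X\rangle e+2BX$, the bound (4.8) follows.

For (4.9), put $u=2\ell w$ and denote the probability by $p$. Split the eigenvalues into two groups with Euclidean norms $a$ and $b$. By (4.5), the characteristic function $\varphi$ of $Q(g)$ satisfies

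$$|\varphi(s)|\le(1+4a^2s^2)^{-1/4}(1+4b^2s^2)^{-1/4}.$$

Esseen's inequality $p\le Cu\int_0^{1/u}|\varphi(s)|\,ds$, see Petrov (1995, Chapter 1), gives $p\prec w/\sqrt{ab}$. If $|\gamma|\le1/2$, we can arrange $a^2,b^2\ge1/8$, and (4.9) follows.

Let $|\gamma|>1/2$. Taking $a=|\gamma|$ and $b=\sigma$ gives $p\prec w/\sqrt\sigma$. Since $R(g)$ is independent of $\langle e,g\rangle$, conditioning on it also gives $p\le C\sqrt u\prec\sqrt w$. Put $d=|t+\gamma|$.

If $d\le\ell^3(\sigma+\rho^2)$, then $w\prec\rho(\sigma+\rho^2)^{1/2}$. The first bound proves (4.9) when $\sigma\ge\rho^2$, and the second proves it when $\sigma<\rho^2$.

If $d>\ell^3(\sigma+\rho^2)$, then $h\le2d$ and $u\le d/4$. Moreover, $|R(g)|\le d/4$ outside an event of probability $Ce^{-c\ell^3}$. Given such a value of $R(g)$, identity (4.7) confines $\gamma\langle e,g\rangle^2$ to an interval of length $2u$ at distance at least $d/2$ from zero. Its density there is at most $Cd^{-1/2}$. So $p\le Cu/\sqrt d+Ce^{-c\ell^3}\prec\rho$. ∎

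We finish with a recursive bound on the Kolmogorov distance, in the manner of Bolthausen (1984) and Chernozhukov et al. (2022). Fix the matrices. Let $\Delta^*$ be the supremum of the left side in Theorem 3.2 over all errors satisfying (E) with the given constants.

Given $t\in\mathbb R^M$, define $w_m$ as above and let

$$V_m=(Q_m-t_m)/w_m\pm\ell,$$

with the same sign for all $m$. Lemma 4.1 applies, and $\theta\le n^{-1/2}\rho^{-2}=n^{-2\varepsilon}$.

On $\{|V_m|\le\ell\}$, the bound (4.8) gives $\|\nabla V_m(X^s)\|_4^2\prec n^{-2\varepsilon}$. Outside this event, $\pi_0\pi_m\le e^{-\ell}$. Hence, by (4.3),

$$\mathbf E\Gamma(X^s)\prec n^{-2\varepsilon}\,\mathbf P(-\ell<V^*(X^s)\le\ell)+n^{-1}.$$

The last event is the difference of two events of the type defining $\Delta^*$. Its probability is therefore at most $2\Delta^*+\mathbf P(-\ell<V^*(g)\le\ell)$. By (4.9), this Gaussian probability is $\prec M\rho$. Lemma 4.1 now yields

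$$\mathbf E\pi_0(\xi)-\mathbf E\pi_0(g)\prec n^{-2\varepsilon}\Delta^*+M\rho.$$

The event $\{Q_m\le t_m\ \forall m\}$ equals $\{V^*\le-\ell\}$ for the minus sign and $\{V^*\le\ell\}$ for the plus sign. Use (4.3) for both signs, and (4.9) once more. Taking the supremum over $t$ and the error laws, we obtain

$$\Delta^*\prec n^{-2\varepsilon}\Delta^*+M\rho.$$

The first term on the right can be absorbed on the left, so $\Delta^*\prec M\rho$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## 5. Appendix

All functions in this section are evaluated at the standard normal vector $g\in\mathbb R^n$. We keep the notation (4.2).

### 5.1. Integration by parts along monotone fields

For a vector field $v$, put $\partial^*v=\langle g,v\rangle-\operatorname{div}v$. Gaussian integration by parts reads $\mathbf E\langle\nabla F,v\rangle=\mathbf EF\,\partial^*v$.

The next lemma uses the sign structure of the smoothed maximum, familiar from Chatterjee's (2005) proof of the Sudakov–Fernique inequality. For our purposes it is essential that $J$ may be nonlinear.

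**Lemma 5.1.** *Let $V_1,\dots,V_M$ be polynomials. Let $J$ be the gradient of a smooth convex function, with $J(0)=0$. Suppose that $J$ and its first derivatives grow at most polynomially. Then*

$$\mathbf E\pi_0\sum_{m\ge1}\pi_m\langle J(\nabla V_m),\nabla V_m\rangle\le\mathbf E\max_m|\partial^*J(\nabla V_m)|.$$

*Proof.* Put $v_m=J(\nabla V_m)$, so that $v_0=0$. Since $\nabla\pi_m=\pi_m\sum_l\pi_l(\nabla V_m-\nabla V_l)$,

$$\mathbf E\sum_m\pi_m\partial^*v_m=\mathbf E\sum_{0\le l<m\le M}\pi_l\pi_m\langle v_m-v_l,\nabla V_m-\nabla V_l\rangle.$$

By convexity, every term on the right is nonnegative. Keep only those with $l=0$. ∎

### 5.2. Self-normalized bounds for gradients

Call polynomials $\omega_i=\omega_i(g_i)$ *admissible* if they have mean zero, and their degrees and second moments are bounded by a fixed constant.

**Lemma 5.2.** *Let the $\omega_i$ be admissible. Let $b_i$ be polynomials in $g$ with bounded degrees and second moments, such that $b_i$ does not involve $g_i$. Let $u$ be a random vector, possibly depending on $g$, with values in a fixed subspace of dimension $r$. Then*

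$$\sum_i\omega_ib_iu_i\prec\sqrt r\,|u|.$$

*Proof.* First let $u$ be deterministic. Let $q$ bound the degrees of the $\omega_ib_i$, and expand them in the product Hermite basis. Every basis element occurring in $\omega_ib_i$ involves $g_i$, and it involves at most $q$ variables. So it occurs for at most $q$ indices $i$. By the Cauchy–Schwarz inequality,

$$\mathbf E\Big(\sum_i\omega_ib_iu_i\Big)^2\le q\sum_iu_i^2\,\mathbf E\omega_i^2b_i^2\le C|u|^2.$$

Hence the sum is $\prec|u|$. For random $u$, apply this to an orthonormal basis of the subspace and use the Cauchy–Schwarz inequality again. ∎

A gradient may be much smaller than its typical size, and we need bounds relative to its actual size. For this we split off a part of low rank. Spectral splittings of this kind are common for quadratic forms, see Diakonikolas, Kane and Nelson (2010). The one below is adapted to the $\ell_4$-norm.

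**Lemma 5.3.** *Let $y=c+Hg$, where $H$ has zero diagonal and $\mathbf Ey_i^2\le\theta^2$ for all $i$. Then*

$$y_i=\tilde y_i+d_ig_i,\qquad\tilde y_i=z_i+\beta_ib_i.$$

*Here $d$ and $\beta\ge0$ are deterministic, and $z$ takes values in a fixed subspace of dimension at most $2+\log^5n$. Each $b_i$ is a linear form not involving $g_i$, with $\mathbf Eb_i^2\le1$. With $\bar y_i=|z_i|+\beta_i$,*

$$|d|\prec\theta,\qquad\|\bar y\|_\infty\prec\theta,\qquad\|\bar y\|_4\prec\|y\|_4+\theta.\tag{5.1}$$

*Proof.* For an orthogonal projector $\Pi$, let $\beta_i$ be the norm of the $i$th row of $H\Pi$. Start with $\Pi=\mathrm{Id}$. As long as $\|\beta\|_4>\theta$ and some unit vector $u$ in the range of $\Pi$ satisfies $\|Hu\|_4>\|\beta\|_4/\log n$, replace $\Pi$ by $\Pi-uu^\top$.

One step changes $\beta_i^2$ to $\beta_i^2-(Hu)_i^2$, whose square is at most $\beta_i^4-(Hu)_i^4$. So it multiplies $\|\beta\|_4^4$ by at most $1-\log^{-4}n$. Initially $\|\beta\|_4^4\le n\theta^4$. The procedure thus stops after $r\le1+\log^5n$ steps.

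For the final $\Pi$, put

$$z=c+H(\mathrm{Id}-\Pi)g,\qquad d_i=(H\Pi)_{ii},\qquad\beta_ib_i=\sum_{j\ne i}(H\Pi)_{ij}g_j,$$

with $b_i=0$ if $\beta_i=0$. As $H_{ii}=0$, we have $d_i=-(H(\mathrm{Id}-\Pi))_{ii}$. Therefore $|d|^2\le\theta^2\operatorname{tr}(\mathrm{Id}-\Pi)=r\theta^2$. Since $(H\Pi g)_i\prec\beta_i$, we also have $\bar y_i\prec|y_i|+\beta_i\prec\theta$.

It remains to show that $\|\beta\|_4\prec\|y\|_4$ when $\|\beta\|_4>\theta$. In that case the function $g\mapsto\|H\Pi g\|_4$ has Lipschitz constant at most $\|\beta\|_4/\log n$. By Jensen's inequality its mean is at least $\sqrt{2/\pi}\,\|\beta\|_4$.

The vectors $z$ and $H\Pi g$ are independent. By Anderson (1955), a shift cannot increase the centered Gaussian measure of a symmetric convex set. Gaussian concentration now gives

$$\mathbf P\big(\|y\|_4\le\|\beta\|_4/2\big)\le\mathbf P\big(\|H\Pi g\|_4\le\|\beta\|_4/2\big)\le e^{-c\log^2n}.\qquad∎$$

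Let $y^{(1)},\dots,y^{(j)}$, $j\le3$, be vectors as in Lemma 5.3, and let $a$ be deterministic. Then, for admissible $\omega_i$,

$$\sum_i\omega_ia_i\,\tilde y_i^{(1)}\cdots\tilde y_i^{(j)}\prec\big|a\,\bar y^{(1)}\cdots\bar y^{(j)}\big|.\tag{5.2}$$

To see this, expand the product. Each term has the form treated in Lemma 5.2, with $u$ a coordinatewise product of $a$, some of the $z$'s and some of the $\beta$'s. Such a product lies in a fixed subspace of dimension at most $(2+\log^5n)^3$.

### 5.3. A bound for the smoothed indicator

**Proposition 5.1.** *Let $M\le n^K$ and $1/n\le\theta\le1$. Let $V_1,\dots,V_M$ be polynomials of degree at most two, with $\partial_i^2V_m=0$ and $\mathbf E(\partial_iV_m)^2\le\theta^2$ for all $i$ and $m$. Then, for admissible $\omega_i$,*

$$\mathbf E\sum_i\omega_i\,\partial_i^2\pi_0\prec\mathbf E\Gamma+n^{-2},\qquad\mathbf E\Gamma\prec\theta.$$

*Proof.* Put $y_m=\nabla V_m$ and decompose each $y_m$ by Lemma 5.3.

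*The first bound.* The first and second derivatives of $\pi_0$ with respect to $V_1,\dots,V_M$ are

$$\Phi_l=-\pi_0\pi_l,\qquad\Phi_{lm}=\pi_0\pi_l\big(2\pi_m-\mathbf 1(l=m)\big).$$

Thus $\sum_m|\Phi_{lm}|\le3\pi_0\pi_l$. By multilinearity, $\partial_i^2\pi_0=\sum_{l,m}\Phi_{lm}y_{li}y_{mi}$.

Let $\kappa_i=\mathbf Eg_i\omega_i$, and define deterministic vectors $a_m=(\kappa_id_{mi})_i$. Direct expansion gives

$$\sum_i\omega_iy_{li}y_{mi}=\langle a_l,y_m\rangle+\langle a_m,y_l\rangle+R_{lm},$$

where

$$\begin{aligned}R_{lm}={}&\sum_i\omega_i\tilde y_{li}\tilde y_{mi}+\sum_i(g_i\omega_i-\kappa_i)(d_{li}\tilde y_{mi}+d_{mi}\tilde y_{li})\\&+\sum_i(g_i^2\omega_i-2\kappa_ig_i)d_{li}d_{mi}.\end{aligned}$$

The polynomials $g_i\omega_i-\kappa_i$ are admissible, so (5.2) applies to the first two sums. The third is $\prec|d_l||d_m|$. By (5.1),

$$R_{lm}\prec(\|\bar y_l\|_4+|d_l|)(\|\bar y_m\|_4+|d_m|)\prec\|y_l\|_4^2+\|y_m\|_4^2+\theta^2.$$

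Consequently $\sum_{l,m}\Phi_{lm}R_{lm}\prec\Gamma$.

The remaining terms add up to $2\sum_l\langle a_l,\nabla\Phi_l\rangle$. After integration by parts, their expectation is $2\,\mathbf E\sum_l\Phi_l\langle a_l,g\rangle$. Since $\langle a_l,g\rangle\prec\theta$, the last sum is also $\prec\Gamma$. This proves the first bound.

*The second bound.* Put

$$\nu(y)=(\|y\|_4^4+\theta^4)^{1/2},\qquad J(y)=\tfrac12\nabla\nu(y)=y^3/\nu(y).$$

The function $\nu$ is smooth and convex, being the squared $\ell_4$-norm of $(y,\theta)$. Also $\langle J(y),y\rangle\ge\|y\|_4^2-\theta^2$. By Lemma 5.1, it suffices to prove $\partial^*J(y)\prec\theta$ for each $y=y_m=c+Hg$.

The matrix $H$ is symmetric and its rows have norms at most $\theta$. So its operator norms $\ell_1\to\ell_2$ and $\ell_2\to\ell_\infty$ are at most $\theta$. By the Riesz–Thorin theorem, so is its norm $\ell_{4/3}\to\ell_4$. Using $H_{ii}=0$ and $\|y^3\|_{4/3}=\|y\|_4^3$, we get

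$$|\operatorname{div}J(y)|=\frac{2|\langle y^3,Hy^3\rangle|}{\nu(y)^3}\le2\theta.$$

Next, by (5.2) and (5.1),

$$\sum_ig_i\tilde y_i^3\prec|\bar y^3|\le\|\bar y\|_\infty\|\bar y\|_4^2\prec\theta\,\nu(y),$$

and

$$\sum_ig_i(y_i^3-\tilde y_i^3)\prec\sum_i|d_i|(\bar y_i^2+d_i^2)\le|d|\,\|\bar y\|_4^2+|d|^3\prec\theta\,\nu(y).$$

Hence $\langle g,J(y)\rangle\prec\theta$, which completes the proof. ∎
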